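\documentclass{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\short}{\mbox{Short}}
\newcommand{\cut}{\mbox{Cut}}
\newcommand{\m}{\setminus}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Duality without planarity in the Shannon game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Shannon game on vertices has a {\em dual} if \cut's task is to join two
terminals in a second graph, as it is in Hex. Whitney's criterion suggests
that only planar games have duals. We show that this is false. For every
graph $F$ without isolated vertices there is a self-dual game of maximum
degree four, with $9|E(F)|+1$ playable vertices, such that every graph
presenting the game has $F$ as a minor, even if dead edges and pre-coloured
vertices are allowed. On the other hand, if a game and its dual agree outside
$k$ playable vertices, then deleting the dead vertices leaves no $K_{6k+12}$
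minor, and leaves a planar graph when $k=0$.
\end{abstract}

\maketitle

\section{Introduction}

The two players of the {\em Shannon game} take turns to colour vertices of a
graph. \short\ wants a path between two terminals, and \cut\ wants a set
separating them. In {\em Hex} the two tasks are of the same kind, because the
separating sets are those which join the other two sides of the board
\cite{Gale}. When \cut's task can be expressed in this way, possibly in a
different graph, we say the game has a {\em dual}. Any method of analysis
devised for one player is then available to the other.

Steane \cite{Steane}, in a study of threat, support and dead edges, pointed
out this use of two graphs. He expected it to be possible for planar graphs
with the terminals on the outside, and for the graphs reached from these by
play, and he left the remaining cases open. Demer and Selinger \cite{DS}
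showed that Hex positions are exactly the planar hypergraph Shannon games of
degree three, and remarked that a Shannon game need not have a dual.
Del\'epine {\em et al.} \cite{Delepine} studied the version in which both
players use one graph with four terminals. They characterized the planar
graphs which allow no draw, and showed that detecting a possible draw is
NP-complete in general.

In this paper we ask about the reverse implication. {\em If a game has a dual,
how close to planar must it be?} For cycles and edge cuts the answer is
Whitney's theorem: a graph has an abstract dual if and only if it is planar
\cite{Whitney}. For the Shannon game the question has to be put with some
care, since dead edges, or the cliques left by \short's moves, can make the
graph of an ordinary Hex position non-planar. We therefore allow the game to
be presented on any graph whatever, with any number of pre-coloured vertices,
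and ask whether some presentation is planar or nearly so. We have not found
this question in the literature.

The answer is that there may be no such presentation. There is a self-dual
game on ten playable vertices which has no planar presentation (theorem
\ref{th:ten}), and any given graph can be forced as a minor by a self-dual
game of linear size (theorem \ref{th:main}). We then show that forcing a
large clique minor requires the two players' graphs to differ in many places
(theorems \ref{th:same} and \ref{th:near}). We also show that planar games
are a vanishing fraction of the self-dual games of maximum degree at most
four (theorem \ref{th:count}). The appendix shows that Whitney's criterion
survives for games played on edges, even when the dual may be played on
vertices.

\section{Dual games and boards}

A {\em game} is a finite simple graph $G$ with two terminals $s,t$. The other
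vertices are called {\em cells}, and $V$ is the set of cells. A {\em
colouring} makes each cell black or white. A set of cells is {\em winning} in
$G$ if it contains the interior of a path between the terminals. \short\ wins
a colouring if the black cells are winning, and otherwise \cut\ wins. Two
games on the same cells are {\em equivalent} if they have the same winning
sets.

{\bf Definition} Let $G$ and $H$ be games on the same cells, with terminals
$s,t$ and $s',t'$ respectively. They form a {\em dual pair} if in every
colouring exactly one of the following holds: the black cells are winning in
$G$, or the white cells are winning in $H$. We then call $H$ a {\em dual} of
$G$. A game is {\em self-dual} if it is isomorphic to one of its duals, by a
map taking terminals to terminals.

{\bf Definition} A {\em board} for $G$ is a graph $B$ whose vertex set
contains $V \cup \{s,t\}$, with the following property. If the extra vertices
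of $B$ are permanently black, then $B$ has a black path from $s$ to $t$ in
exactly those colourings of $V$ which \short\ wins in $G$.

Permanently white vertices would add nothing, since they can be deleted. A
Hex position has a planar board with $s$ and $t$ on the outer face, as does
any planar hypergraph game in the sense of \cite{DS}. Every game with such a
board has a dual. To obtain it, enclose the board in a cycle $ss'tt'$,
triangulate the faces using new permanently white vertices, and apply the Hex
theorem for triangulations \cite{Gale,Delepine}.

\subsection{Notation and terminology}

$G[S]$ is the subgraph induced by $S$. As in \cite{Steane}, $G-v$ is obtained
by deleting the cell $v$, and $G \ast v$ by {\em shorting} it, which means
making its neighbourhood a clique and then deleting it. In $G$ these
operations fix the colour of $v$ as white and black respectively, and in a
dual $H$ they do the opposite. Hence if $(G,H)$ is a dual pair, so are
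$(G \ast v, H-v)$ and $(G-v, H \ast v)$.

A cell is {\em dead} if the winner of a colouring never depends on its colour
\cite{BHJR}. An edge is {\em dead} if deleting it changes the winner of no
colouring \cite{Steane}. Otherwise the cell or edge is {\em live}. The two
games of a dual pair have the same dead cells.

The following lemma is well known (see \cite{BHJR} for cells).

\begin{lemma} \label{lm:induced}
The minimal winning sets of $G$ are the interiors of its induced $s$--$t$
paths. A cell or edge of $G$ is live if and only if it lies on such a path.
\end{lemma}

Proof: A shortest $s$--$t$ path through a given winning set is induced, and no
proper subset of the interior of an induced $s$--$t$ path is winning. This
gives the first statement. If a cell or edge decides some colouring, then
every black $s$--$t$ path uses it, including a shortest one. Conversely, if
it lies on an induced $s$--$t$ path, then it decides the colouring in which
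only that path is black. $\Box$

\section{The switch}

We first describe a way to combine two dual pairs which are played on the
{\em same} cells. Four new cells decide which of the two pairs counts.

{\bf Definition} Let $(G_1,H_1)$ and $(G_2,H_2)$ be dual pairs on a cell set
$X$, with $G_1[X]=G_2[X]$ and $H_1[X]=H_2[X]$. Thus the pairs differ only in
the edges at their terminals. Take four new cells $a,b,c,d$. Use $a,b$ as the
terminals of both $G_1$ and $H_2$, and use $c,d$ as the terminals of both
$G_2$ and $H_1$. The {\em switch} of the two pairs is
\begin{align*}
G &= (G_1 \cup G_2) + \{sa,\ sc,\ tb,\ td,\ ad,\ bc\},\\
H &= (H_1 \cup H_2) + \{s'a,\ s'd,\ t'b,\ t'c,\ ac,\ bd\},
\end{align*}
where $s,t,s',t'$ are new terminals.

Layers of four vertices which act as terminals also appear in the copy gadget
of \cite{Delepine}. There the colours of a layer are forced. Here there are
two possible states, and this is what we shall exploit.

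\begin{lemma} \label{lm:switch}
The switch is a dual pair. A set is winning in $G$ if and only if it contains
$\{a,d\}$, or $\{b,c\}$, or $\{a,b\}$ and a winning set of $G_1$, or
$\{c,d\}$ and a winning set of $G_2$. An edge which is live in $G_1$ or $G_2$
is live in $G$, and likewise for $H$.
\end{lemma}

Proof: Suppose $a,d$ are both black, or $b,c$ are both black. Then $G$ has
the black path $sadt$ or $scbt$. There is no white path in $H$, because the
neighbourhoods of $s'$ and $t'$ are $\{a,d\}$ and $\{b,c\}$.

Suppose $a,c$ are both white, or $b,d$ are both white. Then $H$ has the white
path $s'act'$ or $s'dbt'$. There is no black path in $G$, because the
neighbourhoods of $s$ and $t$ are $\{a,c\}$ and $\{b,d\}$.

Now suppose neither case applies. If $a$ is black then $d$ is white, so $b$
is black, so $c$ is white. The black $s$--$t$ paths of $G$ are then just the
black $a$--$b$ paths of $G_1$, extended by one edge at each end. The white
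$s'$--$t'$ paths of $H$ arise in the same way from $H_1$. Exactly one kind of
path exists, since $(G_1,H_1)$ is a dual pair. If instead $a$ is white, then
$c$ is black, $b$ is white and $d$ is black, and the same reasoning applies
to $(G_2,H_2)$. All three statements follow from this description. $\Box$

{\bf Simple examples} Take any two graphs on $X$, one for each player, and
attach terminals in one of the following ways.

(i) Join all four terminals to one cell $x$. The owner of $x$ wins.

(ii) For an edge $uv$ of \short's graph, join $s$ to $u$ and $t$ to $v$, and
join both $s'$ and $t'$ to both $u$ and $v$. \short\ connects if $u,v$ are
both black, and \cut\ connects otherwise.

(iii) Do the same as in (ii) with the players exchanged.

Each of these is a dual pair, whatever other edges the two graphs have. It
follows that duality imposes no condition on the two graphs induced by a
subset of the cells, even when dead edges are discounted.

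\begin{theorem} \label{th:local}
For any two graphs $\Phi,\Psi$ on a common vertex set $X$ there is a dual
pair $(G,H)$ with $G[X]=\Phi$ and $H[X]=\Psi$, in which every edge of $\Phi$
is live in $G$ and every edge of $\Psi$ is live in $H$.
\end{theorem}

Proof: Start from example (i) on $\Phi,\Psi$. For each edge of $\Phi$ or
$\Psi$ in turn, form example (ii) or (iii) for that edge, using the graphs
which the current pair induces on its cells. Then take the switch of this
with the current pair. By lemma \ref{lm:switch} the edge becomes live and
remains so. $\Box$

Theorem \ref{th:local} does not yet answer our question, since a complicated
graph may be equivalent to a simple board. For that we need games whose
winning sets nearly determine the board.

\section{Self-dual games with prescribed minors} \label{s:main}

Let $w=x_1x_2\ldots x_m$ be a word and let $X$ be its set of letters. A letter
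may occur more than once.

{\bf Definition} The games $G_w$ and $H_w$ have as cells the letters, one
further cell $z$, and a {\em ring} $R_i=\{a_i,b_i,c_i,d_i\}$ for each
$i=1,\ldots,m$. The terminals are $s=c_0$, $t=d_0$, $s'=a_0$ and $t'=b_0$.
For each $i$ there are the following edges, said to be of {\em level} $i$:
\[
\begin{array}{c|c|c|c}
 & \mbox{entry edges} & \mbox{cross edges} & \mbox{letter edges}\\ \hline
G_w & c_{i-1}a_i,\ c_{i-1}c_i,\ d_{i-1}b_i,\ d_{i-1}d_i
    & a_id_i,\ b_ic_i & a_ix_i,\ b_ix_i\\
H_w & a_{i-1}d_i,\ a_{i-1}a_i,\ b_{i-1}c_i,\ b_{i-1}b_i
    & d_ib_i,\ c_ia_i & d_ix_i,\ c_ix_i
\end{array}
\]
Finally, $z$ is adjacent to $c_m,d_m$ in $G_w$ and to $a_m,b_m$ in $H_w$.

Figure \ref{f:ten} shows the case $w=xx$.

\begin{figure}[ht!]
\centering
\begin{tikzpicture}[scale=0.9,
  cell/.style={circle,draw,fill=white,inner sep=1.7pt},
  term/.style={rectangle,fill=black,inner sep=2.6pt}]
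\node[term,label=left:$s$] (s) at (0,0) {};
\node[cell,label=below left:$c_1$] (c1) at (1.5,0) {};
\node[cell,label=below left:$c_2$] (c2) at (3,0) {};
\node[cell,label=above:$z$] (z) at (4.5,0) {};
\node[cell,label=below right:$d_2$] (d2) at (6,0) {};
\node[cell,label=below right:$d_1$] (d1) at (7.5,0) {};
\node[term,label=right:$t$] (t) at (9,0) {};
\node[cell,label=above:$a_1$] (a1) at (2.3,1.6) {};
\node[cell,label=above:$b_1$] (b1) at (6.7,1.6) {};
\node[cell,label=below:$a_2$] (a2) at (3.3,-1.3) {};
\node[cell,label=below:$b_2$] (b2) at (5.7,-1.3) {};
\node[cell,label=above:$x$] (x) at (4.5,2.3) {};
\draw (s)--(c1)--(c2)--(z)--(d2)--(d1)--(t);
\draw (s)--(a1)--(d1) (t)--(b1)--(c1);
\draw (c1)--(a2)--(d2) (d1)--(b2)--(c2);
\draw (a1)--(x)--(b1) (a2)--(x)--(b2);
\end{tikzpicture}
\caption{The game $G_{xx}$. It is self-dual and has no planar board.}
\label{f:ten}
\end{figure}

\begin{lemma} \label{lm:word}
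$(G_w,H_w)$ is a dual pair, $G_w$ is self-dual, and $G_w$ has no dead cell or
edge. Its induced $s$--$t$ paths are the three paths of level $i$,
\begin{equation} \label{paths}
\begin{array}{l}
c_0 \ldots c_{i-1}\; a_i\, d_i\; d_{i-1} \ldots d_0,\\
c_0 \ldots c_{i-1}\; c_i\, b_i\; d_{i-1} \ldots d_0,\\
c_0 \ldots c_{i-1}\; a_i\, x_i\, b_i\; d_{i-1} \ldots d_0,
\end{array}
\end{equation}
for each $i=1,\ldots,m$, and one path $c_0 \ldots c_m\, z\, d_m \ldots d_0$ of
level $m+1$.
\end{lemma}

Proof: Start with no edges between the cells $X \cup \{z\}$, and join all
four terminals to $z$. For $i=m,m-1,\ldots,1$ take a switch with new cells
$R_i$, in which the second pair is the current one and the first is example
(i) for the cell $x_i$. The result is $(G_w,H_w)$, which is therefore a dual
pair. The map
\[
a_i \mapsto d_i,\quad b_i \mapsto c_i,\quad c_i \mapsto a_i,\quad
d_i \mapsto b_i,
\]
fixing $z$ and the letters, is an isomorphism from $G_w$ to $H_w$.

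By repeated use of lemma \ref{lm:switch}, a set is winning in $G_w$ if and
only if it contains the interior of a listed path. No such interior contains
another. Indeed, a path of level $i \le m$ uses $a_i$ or $b_i$ while paths of
other levels use neither, the three paths of one level are incomparable, and
only the last path uses $z$. So these are the minimal winning sets. Every
cell and edge lies on a listed path, and lemma \ref{lm:induced} completes the
proof. $\Box$

The list of minimal winning sets is unchanged if, for one value of $i$, we
exchange $a_i$ with $b_i$ and $c_i$ with $d_i$. Call this {\em reflecting}
the ring $R_i$. Apart from reflections, an equivalent game can differ from
$G_w$ only by having extra edges.

\begin{lemma} \label{lm:rigid}
Let $G'$ be equivalent to $G_w$. After renaming the cells of $G'$ by
reflecting some rings, every path listed in lemma \ref{lm:word} is an induced
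path of $G'$. In particular $G_w$ is a subgraph of $G'$.
\end{lemma}

Proof: By lemma \ref{lm:induced}, the vertices of each listed path induce an
$s$--$t$ path in $G'$. We have to show that they occur in the same order.
Suppose that in $G'$ all the paths of level at least $i$ begin with
$c_0 \ldots c_{i-1}$ and end with $d_{i-1} \ldots d_0$, where $i \le m$. This
holds for $i=1$.

The first two paths in (\ref{paths}) each have just two further vertices.
Hence each of $d_i$ and $c_i$ is adjacent in $G'$ to one of
$c_{i-1},d_{i-1}$. They cannot be adjacent to the same one, because on the
induced path of level $m+1$ they both lie between $c_{i-1}$ and $d_{i-1}$.
After reflecting $R_i$ if necessary, $c_i$ is adjacent to $c_{i-1}$ and $d_i$
to $d_{i-1}$. The reflection does not affect paths of lower level.

The first two paths in (\ref{paths}) now have the stated order. So $a_i$ is
adjacent to $c_{i-1}$ and $b_i$ to $d_{i-1}$, which fixes the order of the
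third. Every path of higher level contains $c_i$ and $d_i$, so it begins with
$c_0 \ldots c_i$ and ends with $d_i \ldots d_0$. This completes the inductive
step, and for $i=m$ it fixes the last path. $\Box$

Next we pass from equivalent games to boards. One group of black vertices can
stand for many edges, so a subgraph of the game need not be a minor of the
board. The following condition is enough to ensure that it is.

\begin{lemma} \label{lm:board}
Let $G'$ be obtained from a board $B$ by shorting all its extra vertices. Let
$J$ be a triangle-free subgraph of $G'$, and suppose that the four ends of two
disjoint edges of $J$ never form a clique in $G'$. Then $J$ is a minor of $B$.
\end{lemma}

Proof: Call a connected component of the extra vertices a {\em group}. Each
edge of $J$ which is not in $B$ has both ends adjacent to some group; assign
it to one such group. The neighbours of a group form a clique in $G'$, so any
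two edges assigned to the same group meet. Since $J$ has no triangle, all the
edges assigned to a group have a common end. Contract each group that has
been used into such a common end. The resulting graph contains $J$. $\Box$

\begin{lemma} \label{lm:minor}
Let $B$ be a board for $G_w$. For each $i<m$ there is a choice of
$r_i \in \{a_i,b_i\}$ such that $B$ has as a minor the subgraph $J$ of $G_w$
formed by all entry edges, all cross edges, the edges $r_ix_i$ for $i<m$, and
both letter edges of level $m$.
\end{lemma}

Proof: Short the extra vertices of $B$ to obtain a game $G'$ equivalent to
$G_w$, and rename its cells as in lemma \ref{lm:rigid}.

First we choose $r_i$. The set $D_i=R_{i+1} \cup \ldots \cup R_m \cup \{z\}$
is connected in $G_w$, and hence in $G'$. If both $a_i$ and $b_i$ had a
neighbour in $D_i$ in the graph $G'$, then
\[
\{c_1,d_1,\ldots,c_{i-1},d_{i-1}\} \cup \{a_i,b_i\} \cup D_i
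\]
would be winning. But this set omits $c_i$, $d_i$, $x_i$ and all $a_j,b_j$
with $1 \le j<i$, so it contains the interior of no listed path. We may
therefore choose $r_i \in \{a_i,b_i\}$ with no neighbour in $D_i$.

It remains to check the conditions of lemma \ref{lm:board}. There is no
triangle in $G_w$. Letters are adjacent only to cells $a_i$ and $b_i$, which
form an independent set. With the letters removed, each $a_i$ or $b_i$ has
two neighbours, and they are non-adjacent. What remains after removing these
cells too is a path.

Suppose that $e,e'$ are disjoint edges of $J$, of levels $j$ and $i$
respectively with $i \le j$, whose ends form a clique in $G'$. The edge $e$
lies on a path of level $j$. This path is induced in $G'$, so it contains no
triangle, and therefore it contains no end of $e'$. In particular $e'$ has no
end among $c_0,\ldots,c_{j-1},d_0,\ldots,d_{j-1}$.

If $i<j$, this leaves only $e'=r_ix_i$. But $e$ has an end in
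$R_j \subseteq D_i$, and $r_i$ is not adjacent to that end. If $i=j$, then
$e'$ is not an entry edge, and by symmetry neither is $e$. Every other edge
of level $i$ contains $a_i$ or $b_i$, so the clique contains both. But $a_i$
and $b_i$ are non-adjacent in $G'$, by the third path in (\ref{paths}). Both
cases are contradictory. $\Box$

\begin{theorem} \label{th:ten}
The self-dual game $G_{xx}$, which has ten cells, has no planar board. In
particular it is not equivalent to any Hex position.
\end{theorem}

Proof: The graph $J$ of lemma \ref{lm:minor} contains a subdivision of
$K_{3,3}$ with sides $\{x,c_1,d_1\}$ and $\{r_1,a_2,b_2\}$. The cell $x$ is
adjacent to all of $r_1,a_2,b_2$. Four more paths are $c_1a_2$, $c_1c_2b_2$,
$d_1d_2a_2$ and $d_1b_2$. The last two are $c_1sa_1$ and $d_1a_1$ if
$r_1=a_1$, and $c_1b_1$ and $d_1tb_1$ if $r_1=b_1$. $\Box$

\begin{theorem} \label{th:main}
Let $F$ be a non-empty graph without isolated vertices. There is a self-dual
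game with $9|E(F)|+1$ cells, of maximum degree four and with no dead cell or
edge, such that every board for it has $F$ as a minor.
\end{theorem}

Proof: Use the edges of $F$ as letters. For each vertex $v$ of $F$ in turn,
write down the edges incident with $v$, and let $I_v$ be the interval of
positions they occupy. The resulting word $w$ has length $m=2|E(F)|$, and
each letter occurs twice. So $G_w$ has $9|E(F)|+1$ cells and maximum degree
four. By lemma \ref{lm:word} it is self-dual and has no dead cell or edge.

Given a board, take $J$ from lemma \ref{lm:minor} and put $r_m=a_m$. If
$I_v=\{p\}$, let $W_v=\{r_p\}$. If $I_v=\{p,\ldots,q\}$ with $p<q$, let
$W_v=R_p \cup \ldots \cup R_q$. The latter set is connected in $J$: the paths
$c_p \ldots c_q$ and $d_p \ldots d_q$ are joined through $a_{p+1}$, and the
other cells are attached by cross edges. The sets $W_v$ are disjoint and
contain no letters. An edge $uv$ of $F$, regarded as a letter, occurs at some
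$i \in I_u$ and some $j \in I_v$, so it is adjacent in $J$ to $r_i \in W_u$
and to $r_j \in W_v$. Hence $F$ is a minor of $J$, and so of the board.
$\Box$

{\bf Corollary} There is no surface on which every self-dual game has a
board. More precisely, there are self-dual games of maximum degree four with
$n$ cells, for arbitrarily large $n$, all of whose boards have genus
$\Omega(n)$, treewidth $\Omega(n)$ and a clique minor of order
$\Omega(\sqrt{n})$.

Proof: Let $F$ be the disjoint union of $K_r$ and a cubic expander on
$\Theta(r^2)$ vertices. The first has genus $\Omega(r^2)$ by Euler's formula,
the second has treewidth $\Omega(r^2)$, and $n=\Theta(r^2)$. $\Box$

\subsection{Discussion}

A game of bounded degree is its own board and has $O(n)$ edges. So all three
bounds in the corollary are of the largest order possible for such games,
with or without a dual. The games $G_w$ nevertheless share the familiar
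properties of Hex. Exactly one player connects, the two tasks are isomorphic,
and the first player wins by strategy stealing.

The reason the construction works is that at most one position of the word
matters in any colouring. The rings are examined in order, and each one
either decides the game, or leaves the decision to its letter, or passes it
to the next ring. A repeated letter ties distant rings together in the graph,
but neither player ever gains a path from the tie.

If we ask only for a dual, the degree of \short's graph can be lowered to
three. Replace each letter by two cells $u,v$, adjacent for \short, and use
example (ii) in place of example (i) in each switch. Before each switch, turn
\short's two terminals into cells, give each a new pendant terminal, and join
both new cells to both of \cut's terminals. This preserves duality, and
\short's final graph has maximum degree three. Colouring the new cells and
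all the cells $v$ black leaves the winning sets of $G_w$, so every board for
the new game is also a board for $G_w$. Graphs of maximum degree two are
planar, so three is the least possible.

\section{When the two graphs nearly agree} \label{s:near}

On an empty Hex board the two players use the same adjacency between cells,
whereas $G_w$ and $H_w$ differ at every ring. We now show that many
differences are needed to force a large clique minor.

The case of no differences is a short deduction from the two paths theorem of
Seymour \cite{Seymour} and Thomassen \cite{Thomassen}; the link between Hex
and disjoint paths is also noted in \cite{Delepine}. Let $K^0$ be a plane
graph with outer cycle $ss'tt'$ whose inner faces are all triangles. A {\em
web} on $K^0$ is obtained by adding, for each inner face, a possibly empty
clique of new vertices, completely joined to the three vertices of the face.
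The theorem states that a graph has no pair of disjoint paths, one from $s$
to $t$ and one from $s'$ to $t'$, if and only if it is a spanning subgraph of
a web.

\begin{theorem} \label{th:same}
Let $(G,H)$ be a dual pair with $G[V]=H[V]$. There is a plane graph $K^0$ as
above, on the terminals and some of the cells, such that all the other cells
are dead. Deleting them from $G$ and $H$ leaves the games $K^0-\{s',t'\}$ and
$K^0-\{s,t\}$ respectively, with some dead edges removed.
\end{theorem}

Proof: If $G \cup H$ had disjoint $s$--$t$ and $s'$--$t'$ paths, they would
lie in $G$ and $H$ respectively, and both players would connect in some
colouring. So $G \cup H$ is a spanning subgraph of a web $W$, on some $K^0$.

Put $G^+=W-\{s',t'\}$, so that $G \subseteq G^+$. In a colouring with no
black path in $G$ there is a white path in $H$, and this excludes a black
path in $G^+$, since $W$ is a web. Hence $G$ and $G^+$ are equivalent. A cell
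outside $K^0$ has a clique as its neighbourhood in $G^+$, so it is dead by
lemma \ref{lm:induced}. After deleting these cells, $G$ is an equivalent
spanning subgraph of $K^0-\{s',t'\}$, so the edges it lacks are dead. The
same argument applies to $H$. $\Box$

For the general case we use a theorem of Robertson and Seymour
\cite[section 5]{RS}. A {\em separation} of a graph is a pair $(A,B)$ of
vertex sets which cover it, with no edge between $A \m B$ and $B \m A$. Its
order is $|A \cap B|$.

\begin{lemma} \label{lm:RS}
(Robertson, Seymour)
Let $S$ be a set of vertices in a graph which has a clique minor with at
least $3|S|/2$ branch sets. Suppose there is no separation $(A,B)$ of order
less than $|S|$ with $S \subseteq A$ and some branch set contained in
$B \m A$. Then for every partition of $S$ into non-empty parts $S_i$ there are
pairwise disjoint connected vertex sets $T_i$ with $T_i \cap S=S_i$.
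\end{lemma}

\begin{theorem} \label{th:near}
Let $(G,H)$ be a dual pair, and suppose $G[V \m Z]=H[V \m Z]$ for a set $Z$ of
$k$ cells. Then deleting the dead cells from $G$ leaves a graph with no
$K_{6k+12}$ minor.
\end{theorem}

The proof adapts the irrelevant vertex argument of \cite{RS}. A live cell is
the only meeting point of a path for \short\ and a path for \cut. Inside a
large clique minor available to both players, the two paths can be rerouted
so that they do not meet at all.

Proof: Deleting the dead cells from both graphs preserves duality and does not
increase $k$, so assume all cells are live. Build a graph $K$ from the common
graph on $V \m Z$ as follows. Add $s,t$ and a copy of $Z$, with their edges
from $G$. Add $s',t'$ and a second copy of $Z$, with their edges from $H$.
Thus $K$ has copies of $G$ and $H$ as induced subgraphs, overlapping in
$V \m Z$. Let $Y$ be the set of $2k+4$ added vertices.

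Suppose $G$ has a $K_{6k+12}$ minor. At most $k+2$ branch sets meet
$Z \cup \{s,t\}$, so we can keep $5k+10$ which lie in $V \m Z$. Choose a
separation $(A,B)$ of $K$ of least order such that $Y \subseteq A$ and one of
these branch sets lies in $B \m A$. Put $S=A \cap B$. Since $(Y,V(K))$ is a
candidate, $|S| \le 2k+4$. Hence at least $3k+6 \ge 3|S|/2$ branch sets avoid
$S$. They are connected and pairwise adjacent, so they all lie in $B \m A$.

Lemma \ref{lm:RS} applies to $S$ and these branch sets in $K[B]$. For if
$(A',B')$ were a separation of $K[B]$ violating its hypothesis, then
$(A \cup A',B')$ would be a separation of $K$ of the same order,
contradicting our choice.

Take $v \in B \m A$. It is a live cell outside $Z$, so there is a colouring of
the other cells in which the owner of $v$ wins. This gives an $s$--$t$ path
$P$ in $G$ and an $s'$--$t'$ path $Q$ in $H$ whose only common cell is $v$.
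Regard them as paths in $K$. Each has its ends in $A$ and passes through $v$,
so $P \cap S$ and $Q \cap S$ are non-empty, and they are disjoint. Apply
lemma \ref{lm:RS} to these two parts, with the rest of $S$, if any, as a
third. We obtain disjoint connected sets $T_1,T_2 \subseteq B$ with
$T_1 \cap S=P \cap S$ and $T_2 \cap S=Q \cap S$.

Every maximal subpath of $P$ within $A$ meets $S$. Therefore
$P'=(P \cap A) \cup T_1$ is connected, and it contains $s$ and $t$. Its
vertices outside $P$ belong to $B \m A \subseteq V \m Z$, so $P'$ lies in the
copy of $G$. Likewise $Q'=(Q \cap A) \cup T_2$ joins $s'$ to $t'$ in the copy
of $H$. The sets $P'$ and $Q'$ are disjoint. They do not use the two copies
of any one cell of $Z$, because $P$ and $Q$ do not. If we colour the cells of
$P'$ black and all others white, both players connect, which contradicts
duality. $\Box$

{\bf Corollary} For $r \ge 2$, let $k(r)$ be the least $k$ for which there is
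a dual pair $(G,H)$, agreeing outside $k$ cells, such that every board for
$G$ has a $K_r$ minor. Then
\[
(r-11)/6 \;\le\; k(r) \;\le\; 4r(r-1).
\]

Proof: Making the dead cells of $G$ isolated gives a board, so the lower bound
follows from theorem \ref{th:near}. For the upper bound take $F=K_r$ in the
proof of theorem \ref{th:main}. There are $r(r-1)$ rings, and the cells
outside the rings are independent in both $G_w$ and $H_w$. $\Box$

\section{Counting games}

One may still wonder whether the games of section \ref{s:main} are rare among
games with a dual. In fact it is the planar ones which are rare. In the next
theorem two games are counted as one if they are equivalent after renaming
cells.

\begin{theorem} \label{th:count}
Among games with $n$ cells, $2^{O(n)}$ have a planar board, whereas
$2^{\Theta(n \log n)}$ are given by a self-dual graph of maximum degree at
most four.
\end{theorem}

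Proof: In a planar board, contract each group of extra vertices to a single
vertex. Delete those with at most one neighbour, and replace those with two
neighbours by edges. Suppose $\ell>0$ extra vertices remain. The edges at
these vertices form a simple bipartite planar graph, so
$3\ell \le 2(n+2+\ell)-4$ and $\ell \le 2n$. The game is therefore determined
by an unlabelled planar graph on at most $3n+2$ vertices, each marked as a
cell, a terminal or an extra vertex. There are $2^{O(n)}$ of these
\cite{Turan}.

There are $2^{O(n \log n)}$ graphs of maximum degree at most four on $n+2$
vertices. For the lower bound, let $h=\lfloor (n-1)/9 \rfloor$ and consider
the $h!$ words
\[
w=1\,2 \ldots h\;\, \pi(1)\,\pi(2) \ldots \pi(h),
\]
where $\pi$ is a permutation. Each $G_w$ is self-dual, has maximum degree four
and has $9h+1$ live cells. Add isolated cells to make the number up to $n$.

If two of these games are equivalent after renaming, then by lemma
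\ref{lm:rigid} one graph is isomorphic to a subgraph of the other, with the
terminals fixed. They have equally many edges, so they are isomorphic. But
$G_w$ determines $w$ up to renaming letters, as follows. Suppose the rings
before $R_i$ and the pair $\{c_{i-1},d_{i-1}\}$ have been identified, and set
aside those rings and the terminals. Among the remaining vertices, $R_i$
consists of the neighbours of that pair. The letter $x_i$ is the only further
vertex of degree four with two neighbours in $R_i$, and $c_i,d_i$ are the
members of $R_i$ not adjacent to it. Hence the $h!$ games are all different.
$\Box$

\section{Conclusion}

Our results are of two kinds. First, duality in the Shannon game excludes no
minor. Self-dual games of maximum degree four can force any given graph into
every board (theorem \ref{th:main}), and almost none of them have a planar
board (theorem \ref{th:count}). The examples are all made by one operation,
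the switch, which lets two dual pairs share their cells. Secondly, a
restriction returns when the two players use nearly the same graph: the live
part is planar if the graphs agree on the cells, and has no large clique
minor if they agree outside a few cells (theorems \ref{th:same} and
\ref{th:near}).

We have not characterized the games which have a dual, and we do not know the
complexity of recognizing them. We also leave open the order of $k(r)$, and
whether the upper bound $2^{O(n \log n)}$ holds for all games with a dual,
with no restriction on degree.

\section*{Appendix: games played on edges}

Let $N$ be a $2$-connected graph with a distinguished edge $e_0=st$. In its
{\em edge game} the cells are the other edges, and \short\ wins if the black
ones join $s$ to $t$. This is a Shannon game in our sense, played on the line
graph of $N-e_0$ with two terminals added. Whitney's theorem concerns duals
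which are also edge games. Allowing any dual gives no further examples.

\begin{theorem} \label{th:edge}
The edge game of $(N,e_0)$ has a dual if and only if $N$ is planar.
\end{theorem}

The proof combines a standard rooted form of Kuratowski's theorem with the
classical idea of assigning the chords of a cycle to its two sides.

Proof: ($\Leftarrow$) Use the edge game of the planar dual of $N$, with the
edge dual to $e_0$ distinguished.

($\Rightarrow$) Contracting or deleting an edge other than $e_0$ amounts to
fixing its colour, and so preserves the existence of a dual. Suppose $N$
contains a subdivision $K$ of $K_5$ or $K_{3,3}$. If $e_0$ is in $K$, contract
$K$ to the unsubdivided graph, keeping $e_0$. Otherwise, by
$2$-connectivity, $e_0$ lies on a path which meets $K$ only in its two
distinct ends. Contract this path to $e_0$, and contract the subdivided edges
so that the ends of $e_0$ become different branch vertices. If these are
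already adjacent, delete the old edge between them. Thus it suffices to
exclude a dual $H$ in the two cases below. In each we use lemma
\ref{lm:induced}, by which the minimal $s$--$t$ edge cuts are the interiors
of the induced $s'$--$t'$ paths of $H$.

(i) {\em $N$ is $K_5$ or $K_{3,3}$.} Take a Hamilton cycle through $e_0$, and
let $P$ be the $s$--$t$ path formed by its other edges. Colour $P$ black and
the chords white. Call a chord {\em left} if a white path of $H$ joins it to
$s'$, and {\em right} if one joins it to $t'$. No chord is both, since
\short\ wins this colouring.

Let $f=p_1p_3$ and $g=p_2p_4$ be crossing chords, with $p_1,p_2,p_3,p_4$ in
this order on $P$. Choose edges $\alpha,\gamma,\beta$ of $P$ in the intervals
$p_1p_2$, $p_2p_3$, $p_3p_4$ respectively. Fix the colours of all cells
except these five. The remaining game has $\{f,\alpha\}$, $\{g,\beta\}$ and
$\{f,\gamma,g\}$ among its minimal cuts. Its dual is obtained from $H$ by
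shorting the other chords and deleting the other edges of $P$. The first two
cuts show that in this dual each of $f,g$ is adjacent to a terminal. The
third shows that they are not adjacent to the same terminal. So one of $f,g$
is left and the other is right.

It follows that the crossing relation on chords is bipartite. This is a
contradiction, since it is a triangle for $K_{3,3}$ and a $5$-cycle for
$K_5$.

(ii) {\em $N-e_0$ is $K_{3,3}$, with sides $\{s,t,u\}$ and
$\{y_1,y_2,y_3\}$.} Write $\alpha_i=sy_i$, $\beta_i=y_it$ and
$\gamma_i=y_iu$. The sets
\[
\{\alpha_1,\alpha_2,\alpha_3\},\qquad
\{\alpha_1,\alpha_3,\beta_2,\gamma_2\},\qquad
\{\beta_1,\beta_2,\beta_3\}
\]
are minimal cuts, however the $y_i$ are numbered. Number them so that the
first gives the path $s'\alpha_1\alpha_2\alpha_3t'$ in $H$. The path given by
the second must then begin with $s'\alpha_1$ and end with $\alpha_3t'$. Hence
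$\beta_2$ is adjacent to $\alpha_1$ or $\alpha_3$, and to neither terminal.
It is therefore the middle cell of the third path.

Consequently $H$ has an $s'$--$t'$ path with interior
$\{\alpha_i,\beta_2,\beta_j\}$ for some $i,j \in \{1,3\}$. But this set is
not a cut. If $i=j$ it misses the route $\alpha_{4-i}\beta_{4-i}$, and if
$i \ne j$ it misses the route $\alpha_2\gamma_2\gamma_i\beta_i$. $\Box$

\end{document}
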